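# A Characterization of Φ-No-Regret Learning by the Search for Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dimension is defined for an arbitrary bounded game and an arbitrary set Φ of transformations. It counts the counterexamples that an agent must see, in the worst case, before it guesses an approximate fixed point of an unknown mixture of elements of Φ. It is shown that a Φ-no-regret learning algorithm exists iff this dimension is finite at every accuracy. If the dimension at accuracy $\epsilon$ is $d\ge1$, then regret $\epsilon T+7T^{1-1/d}$ can be guaranteed over $T$ rounds, and the exponent is optimal for every $d$. For countable action sets, the sets Φ that admit no-regret learning in all bounded games are described by a tightness condition. They are exactly the sets for which approximate Φ-equilibria exist against every opponent.

## 1 Introduction

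Suppose that an agent plays a game many times, and is then shown what it would have earned had each of its actions been passed through some transformation. Greenwald and Jafari [9] call a learning algorithm Φ-no-regret if no transformation in a given set Φ would have done appreciably better. They construct such algorithms for finite Φ, in two steps: the agent weights the elements of Φ by their past regrets, and then plays a fixed point of the resulting mixture.

Finiteness cannot simply be dropped. In the game of naming the larger integer, no algorithm keeps up with all the constant transformations. Yet many infinite sets of transformations are harmless. For which games, and which sets Φ, does a Φ-no-regret algorithm exist?

Several sufficient conditions are known. Stoltz and Lugosi [16], Gordon, Greenwald and Marks [8], and Rakhlin, Sridharan and Tewari [15] require Φ to be simple enough that good weights on it can be learned. Dagan, Daskalakis, Fishelson and Golowich [5] and Peng and Rubinstein [14] allow any Φ, but require the game to admit no-external-regret learning. This settles the case in which Φ contains the constants, and their method extends to calibration in general norms [7]. Bowling and Zinkevich [4] allow arbitrary rewards, but confine the transformations to the edges of a graph of bounded degree. In the other direction, Hazan and Kale [10] show that a no-regret algorithm can be used to find fixed points, and they prove a converse for finite Φ. We know of no earlier condition that is both necessary and sufficient in general.

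In this article, we give such a condition. Hide a mixture of elements of Φ, and let the agent guess at a fixed point. Each wrong guess is answered by a counterexample, that is, a mixed action of the opponents against which the mixture improves on the guess. We show that Φ-no-regret learning is possible iff, at each accuracy, boundedly many counterexamples suffice. Thus the second step of Greenwald and Jafari's construction, suitably formulated, is all that is needed. There need be no way to learn weights on Φ.

The search appears much easier than learning, since it needs only one good guess, whereas the learner is charged for every round. The result is analogous to the equivalence of mistake-bounded and agnostic online classification [2, 12], but the rates differ. There, a mistake bound of $d$ gives regret of order $\sqrt{dT}$, up to logarithms. Here, $d$ counterexamples give regret of order $T^{1-1/d}$, and we show that this exponent cannot be improved.

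We proceed as follows. Section 2 proves an approachability theorem for infinitely many objectives, on which the rest depends. Section 3 characterizes Φ-no-regret learning, proves the matching lower bound, and determines which sets Φ on a countable action set can be learned in all games. Section 4 shows that these are also the sets for which approximate Φ-equilibria always exist.

## 2 Approachability

Let $X$ be a nonempty set and $Y$ a nonempty convex set. Let $\Lambda$ be a set of functions $\lambda:X\times Y\to[-1,1]$, each affine in its second argument. A *learning algorithm* chooses $x_t\in X$ as a function of the opponents' earlier choices $y_1,\dots,y_{t-1}\in Y$. Its *regret* is

$$R_t=\sup_{\lambda\in\Lambda}\sum_{\tau=1}^t\lambda(x_\tau,y_\tau).$$

Blackwell's problem [3] of approaching the negative orthant is the case in which $\Lambda$ is the convex hull of the finitely many coordinates of a vector payoff. The next definition is modeled on learning from equivalence queries [1, 12].

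**Definition 1.** *Fix $\epsilon\in[0,1]$. A* search *of length $n$ is a rule that makes guesses $x_1,\dots,x_n\in X$, and receives an answer $y_i\in Y$ after each. The answer $y_i$ is a* counterexample *for $\lambda$ iff $\lambda(x_i,y_i)>\epsilon$. The search* succeeds *iff, whatever the answers, there is no $\lambda\in\Lambda$ for which all $n$ are counterexamples. The* dimension *$\dim_\epsilon(\Lambda)$ is the least $d\ge0$ such that some search of length $d+1$ succeeds, or $\infty$ if there is none.*

Write $\Lambda[x,y]=\{\lambda\in\Lambda\mid\lambda(x,y)>\epsilon\}$. This set is convex if $\Lambda$ is. If $\dim_\epsilon(\Lambda)\le d$ and $d\ge1$, then the first guess $x^*$ of a successful search satisfies

$$\dim_\epsilon(\Lambda[x^*,y])\le d-1\quad\text{for all }y\in Y.\tag{1}$$

**Lemma 1.** *If affine functions $F_1,\dots,F_n$ on a convex set are never all positive at the same point, then some convex combination of them is nowhere positive.*

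*Proof.* Separate the convex image of $(F_1,\dots,F_n)$ from the open positive orthant of $\mathbb R^n$. ∎

For convex $\Lambda$, then, a search succeeds iff its rounds can always be reweighted *in hindsight* so that the weighted average regret is at most $\epsilon$. Certificates of this kind underlie the "ellipsoid against hope" method [13]. The following theorem removes the hindsight.

**Theorem 1.** *Let $\Lambda$ be convex, with $\dim_\epsilon(\Lambda)\le d$ for some integer $d\ge1$. For every integer $N\ge1$, there is a learning algorithm such that, for all sequences in $Y$ and all $t$,*

$$R_t\le\left(\epsilon+\frac1N\right)t+4(N+1)^{d-1}.$$

*In particular, for every $T$, some algorithm guarantees $R_T\le\epsilon T+7T^{1-1/d}$.*

The algorithm recurses on the dimension, as Littlestone's does [12], and it uses nested blocks of geometrically decreasing length, as in [5, 14]. The main point is the rule for ending a recursive call. As soon as an objective that the call ignores starts to show regret, convexity certifies that the objectives it attends to have made up their earlier regret.

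*Proof.* Put $g_\lambda=\lambda-\epsilon$, so that $-2\le g_\lambda\le1$, and put $b_d=4(N+1)^{d-1}-1$. We show by induction on $d$ that some algorithm guarantees

$$\sum_{\tau=1}^t g_\lambda(x_\tau,y_\tau)\le\frac tN+b_d\quad\text{for all }t\ge0\text{ and all }\lambda\in\Lambda.\tag{2}$$

We may assume that $\Lambda$ is nonempty. Let $x^*$ be as in Equation 1.

*The case $d=1$.* For each $y$, there is a guess $x(y)$ such that $g_\lambda(x^*,y)>0$ implies $g_\lambda(x(y),y')\le0$ for all $y'$. The algorithm keeps a number $m\ge0$, initially zero, and a point $\bar y\in Y$. With $U(\lambda)=m\,g_\lambda(x^*,\bar y)$, it maintains

$$\sum_{\tau=1}^t g_\lambda(x_\tau,y_\tau)\le U(\lambda)\le3\quad\text{for all }\lambda\in\Lambda.$$

If $\sup U\le2$, it plays $x^*$ and observes $y_t$. It then replaces $\bar y$ by $(m\bar y+y_t)/(m+1)$, and $m$ by $m+1$. This adds $g_\lambda(x^*,y_t)\le1$ to $U(\lambda)$, and preserves both inequalities.

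If $\sup U>2$, it plays $x(\bar y)$. Let $G(\lambda)=g_\lambda(x(\bar y),y_t)$. The functions $U$ and $G$ are never both positive. By Lemma 1, $\alpha U+\beta G\le0$ for some $\alpha,\beta\ge0$ with $\alpha+\beta=1$. Evaluating at a point where $U>2$, and using $G\ge-2$, gives $\alpha\le\beta$. Hence

$$U+G\le(1-\alpha/\beta)\,U.$$

The algorithm multiplies $m$ by $1-\alpha/\beta\in[0,1]$, and both inequalities are again preserved. Since $b_1=3$, Equation 2 follows.

*The case $d\ge2$.* Put $b=b_{d-1}$ and $n=N(b+1)$. Play proceeds in episodes. An episode begins with $n$ plays of $x^*$. Let $\bar y$ be the opponents' average choice in these rounds, and put

$$U(\lambda)=n\,g_\lambda(x^*,\bar y),\qquad V=\{\lambda\mid U(\lambda)>0\}=\Lambda[x^*,\bar y].$$

The agent now starts the algorithm for $V$ given by the inductive hypothesis. Let $G_s(\lambda)$ be the sum of $g_\lambda$ over the first $s$ rounds of this call, minus $s/N+b$. Thus $G_s\le0$ on $V$. The episode ends at the first $s$ such that

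$$U(\lambda_0)+G_s(\lambda_0)>0\quad\text{for some }\lambda_0\in\Lambda\setminus V.$$

This cannot happen at $s=0$. Therefore, throughout the call, including its last round, $U+G_s\le1$ off $V$ and $U+G_s\le n$ on $V$.

We claim that when the episode ends, $U+G_s\le0$ on $V$. Suppose instead that $U+G_s$ is positive at $\lambda_1\in V$. Being affine, it is at least some $\eta>0$ along the whole segment from $\lambda_0$ to $\lambda_1$. Since $U(\lambda_0)\le0<U(\lambda_1)$, the segment contains a point at which $0<U<\eta$. That point lies in $V$, so $G_s\le0$ there. Hence $U+G_s<\eta$ there, a contradiction.

For every $\lambda\in\Lambda$, a completed episode therefore contributes at most

$$\frac sN+b+1=\frac{s+n}N$$

to the sum in Equation 2. This is its length divided by $N$. The unfinished episode contributes at most its length divided by $N$, plus $b+n=b_d$. This completes the induction.

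For the last assertion, put $\theta=T^{1/d}$. If $\theta<2$, then $R_T\le T\le2T/\theta$. Otherwise take $N=\lfloor\theta\rfloor-1\ge\theta/3$, which gives $R_T\le\epsilon T+3T/\theta+4T/\theta$. ∎

One consequence is that approachability can be verified locally.

**Corollary 1.** *Let a convex set $\Lambda$ be the union of finitely many sets $\Lambda_i$. Suppose that, for each $i$, some algorithm guarantees regret at most $\epsilon T_i$ with respect to $\Lambda_i$ at some horizon $T_i\ge1$. Then, for every $\delta>0$, some algorithm guarantees $R_t\le(\epsilon+\delta)t+O(1)$ with respect to $\Lambda$.*

*Proof.* Running the given algorithms one after another is a successful search. ∎

The sufficiency of Blackwell's half-space condition is the special case in which the $\Lambda_i$ are small neighborhoods and every $T_i$ equals 1.

## 3 No-Regret Learning

Let $A$ be the agent's set of actions, $A'$ the opponents' set of joint actions, and $r:A\times A'\to[0,1]$ the agent's reward function. The sets are arbitrary. We write $\Delta(A)$ and $\Delta(A')$ for the finitely supported distributions, and extend $r$ by taking expectations.

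A *transformation* $\phi$ assigns to each action $a$ a countably supported distribution $\phi(\delta_a)$ on $A$, and is extended linearly. Let $\Phi$ be any nonempty set of transformations. The elements of its convex hull $\mathrm{CH}(\Phi)$ are called *mixtures*. Put

$$\rho_\phi(q,y)=r(\phi(q),y)-r(q,y),\qquad R_t=\sup_{\phi\in\Phi}\sum_{\tau=1}^t\rho_\phi(q_\tau,a'_\tau),$$

where $q_\tau\in\Delta(A)$ is chosen as a function of $a'_1,\dots,a'_{\tau-1}$.

**Definition 2.** *An algorithm is* Φ-no-regret *iff $\limsup_t R_t/t\le0$ for every sequence of opponents' actions.*

The supremum over Φ is taken before the limit, as is needed to obtain approximate equilibria in finite time. The other order gives a weaker notion, which can be achieved for countable families (see [11, 16]). Also, as in [5, 14], regret is evaluated at the mixed actions $q_\tau$. Greenwald and Jafari evaluate it at actions $a_\tau$ drawn from them, and we call this *sampled regret*. For finite Φ, the two differ by $o(t)$ almost surely. We return to sampled regret in Theorem 4.

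**Definition 3.** *The* fixed-point dimension *$\dim_\epsilon(r,\Phi)$ is the dimension of $\Lambda=\{\rho_\lambda\mid\lambda\in\mathrm{CH}(\Phi)\}$, with $X=\Delta(A)$ and $Y=\Delta(A')$.*

To explain the name, write $\|\cdot\|$ for total variation distance. Then

$$\rho_\lambda(q,y)\le\|\lambda(q)-q\|,\tag{3}$$

with equality for some $y$ if the opponents can produce every reward vector. Thus a guess has no counterexample for $\lambda$ when it is an $\epsilon$-fixed point of $\lambda$, as far as gains in reward can tell.

For example, let $A$ be a class of binary classifiers, let $A'$ be the set of labeled points, let $r$ indicate a correct prediction, and let Φ consist of the constant maps. For $\epsilon<1/2$, the fixed-point dimension is at least Littlestone's dimension. Indeed, the opponent can descend a shattered tree, always choosing a label to which the guess gives probability at most $1/2$.

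Let $T(\epsilon)$ be the least horizon $T\ge1$ at which some algorithm guarantees $R_T\le\epsilon T$.

**Theorem 2.** *For any reward function $r$ and any set Φ, the following are equivalent.*

1. *There exists a Φ-no-regret algorithm.*
2. *There exists an algorithm with $R_t\le o(t)$, uniformly over the opponents' sequences.*
3. *$\dim_\epsilon(r,\Phi)$ is finite for every $\epsilon\in(0,1]$.*

*Moreover, if $d=\dim_\epsilon(r,\Phi)$ is finite, then $T(\epsilon)>d$ and $T(\epsilon+\delta)\le\lceil(7/\delta)^d\rceil$ for every $\delta>0$.*

*Proof.* We first turn a learning algorithm into a search, following the idea of Hazan and Kale [10]. Suppose that an algorithm guarantees $R_T\le\epsilon T$. Given answers $y_1,\dots,y_{t-1}$, guess

$$\bar q_t=\mathbb E\big[q_t(a'_1,\dots,a'_{t-1})\big],$$

where the $a'_\tau$ are drawn independently from the $y_\tau$. For every mixture $\lambda$, linearity and independence give

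$$\sum_{t=1}^T\rho_\lambda(\bar q_t,y_t)=\mathbb E\sum_{t=1}^T\rho_\lambda(q_t,a'_t)\le\epsilon T.$$

So the search succeeds, and $\dim_\epsilon(r,\Phi)<T$. This proves the lower bound on $T(\epsilon)$. The upper bound on $T(\epsilon+\delta)$ follows from Theorem 1, the case $d=0$ being immediate.

Suppose that (3) fails at some $\epsilon$. By the preceding argument, the continuation of any algorithm, after any history of length $t$, can be made to suffer regret greater than $\epsilon T$ over the next $T$ rounds. Then $R_{t+T}\ge\epsilon T-t$. Repeating this with $T=t^2+1$ yields a sequence on which $\limsup R_t/t\ge\epsilon$. Thus (1) implies (3).

Suppose that (3) holds. Theorem 1 provides algorithms $\mathcal A_j$ with $R_t\le\eta_jt+B_j$ for all $t$, where $\eta_j\to0$. Run them in turn, giving $\mathcal A_j$ a phase of $L_j\ge j\max\{1,B_j,B_{j+1}\}$ rounds. At a time $t$ in phase $j+1$,

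$$R_t\le\sum_{i\le j}\left(\eta_i+\frac1i\right)L_i+\eta_{j+1}t+\frac{L_j}j=o(t).\tag{4}$$

Thus (3) implies (2), which clearly implies (1). ∎

The same proof applies when $A$ is a measurable space, the transformations are Markov kernels, and the agent may use all probability measures. Linearity of the transformations was used only to pass from pure to mixed actions of the opponents. So if the opponents announce mixed actions, Theorem 2 holds for nonlinear transformations as well.

The lower bound on $T(\epsilon)$ can be of the right order. For the class of all classifiers on $n$ points, with fixed $\epsilon<1/2$, the dimension is at least $n$, and exponential weights gives $T(\epsilon)=O(n)$. The next theorem shows that the exponent in the upper bound is also attained. In particular, $T(\epsilon+\delta)$ is not bounded by any polynomial in the dimension and $1/\delta$.

**Theorem 3.** *For every $d\ge1$, there exist a game with countable action sets and a set Φ of maps from $A$ to $A$ with the following properties. First, $\dim_\epsilon(r,\Phi)\le d$ for all $\epsilon\in(0,1]$. Second, if $T=N^d$ for a positive integer $N$, then every algorithm suffers*

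$$R_T\ge\frac{T^{1-1/d}}{68\,d^2}$$

*on some sequence.*

*Proof.* We construct a game with vector payoffs, and then express it in terms of transformations. (A general reduction of this kind, to maps that may leave the action set, is given by Dann et al. [6].)

*The game.* A *node* of level $i\in\{1,\dots,d+1\}$ is a sequence $v=(p_1,\dots,p_{i-1})$ of finitely supported rational distributions on $\mathbb N$. Its ancestor at level $j\le i$ is $v_j=(p_1,\dots,p_{j-1})$. The node of level 1 is the *root*. Nodes of level $d+1$ are *leaves*, and the others are *internal*. An action of the opponent is a pair $a'=(s,H)$, where $s\in\mathbb N$ and $H$ is a finite set of internal nodes.

Let $e_{v,s}$, for $v$ internal and $s\in\mathbb N$, be the unit vectors of an $\ell_1$ space, and write $e_{v,p}=\sum_sp(s)e_{v,s}$. Define

$$w(v,(s,H))=\begin{cases}e_{v,s}&\text{if $v$ is internal,}\\[4pt]-\dfrac1d\displaystyle\sum_{i\le d:\ v_i\in H}e_{v_i,p_i}&\text{if $v=(p_1,\dots,p_d)$ is a leaf.}\end{cases}$$

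Thus $\|w\|_1\le1$. The agent's actions are the nodes, together with all triples $(\sigma,v,k)$. Here $\sigma$ is a finitely supported vector with entries in $\{-1,0,1\}$, $v$ is a node, and $k\in\mathbb N$. Every node earns $1/2$, and

$$r\big((\sigma,v,k),(s,H)\big)=\begin{cases}\frac12\big(1+\sigma\cdot w(v,(s,H))\big)&\text{if }k>s,\\0&\text{otherwise.}\end{cases}$$

The set Φ consists of the maps $\phi_{\sigma,k}$ that send each node $v$ to $(\sigma,v,k)$, and each triple to $(\sigma,\text{root},k)$.

*The dimension.* At a node $v$, the regret for $\phi_{\sigma,k}$ is at most $\frac12\sigma\cdot w(v,a')$. Hence, for every mixture $\lambda$, there is a vector $\bar\sigma$ with entries in $[-1,1]$ such that $\rho_\lambda(\delta_v,y)\le\frac12\bar\sigma\cdot w(v,y)$ for all nodes $v$ and all $y$.

The search first guesses the root. After the answer $y_i$, it picks a rational $p_i$ within $\ell_1$ distance $\epsilon$ of the distribution of $s$ under $y_i$, and guesses $(p_1,\dots,p_i)$. Let $v$ be the leaf that it reaches. If the first $d$ answers are counterexamples for $\lambda$, then $\bar\sigma\cdot e_{v_i,p_i}>2\epsilon-\epsilon>0$ for all $i\le d$. It follows that $\rho_\lambda(\delta_v,y)\le0$ for all $y$. So the search succeeds.

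*The opponent.* Fix an algorithm. Since $q_t$ is determined by the opponent's earlier actions, we may choose $(s_t,H_t)$ as a function of $q_1,\dots,q_t$. Let $x_t$ be $q_t$ with all mass on triples moved to the root. Say that a node is *born* in the first round in which $x_t$ gives positive probability to it or to one of its descendants.

Choose $s_t$ to exceed all earlier $s_\tau$, the index $k$ of every triple in the support of $q_t$, and every integer in the support of an entry of a node born by round $t$. Put

$$I_t=\sum_{\tau\le t}w(x_\tau,(s_\tau,H_\tau)),\qquad W=\|I_T\|_1.$$

Every triple that the agent plays earns zero. Taking $\sigma=\operatorname{sign}(I_T)$ and $k>s_T$ therefore shows that $R_T\ge W/2$.

It remains to choose $H_t$. For $1\le i\le d+1$, divide the $T$ rounds into consecutive *$i$-periods* of length $\ell_i=N^{d+1-i}$. For $i\le d$ and an $i$-period $J$, let $C_J$ be the set of level-$i$ nodes born in $J$, and put

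$$Q_J(t)=\sum_{v\in C_J}\sum_s|I_t(v,s)|,\qquad h_i=\frac{\ell_{i+1}}{8d^2}.$$

Say that $J$ *closes* as soon as $Q_J(t)\ge h_i$ at the end of some round $t\in J$. For each $i\le d$, the set $H_t$ contains the level-$i$ nodes born so far in the current $i$-period, unless that period has already closed. It contains no other nodes.

*The count.* Let $L$ be the total mass that $x_1,\dots,x_T$ place on leaves. The sum of the coordinates of $I_T$ is at least $(T-L)-L$. Hence

$$L\ge\frac{T-W}2.\tag{5}$$

Once $J$ closes, no node $v\in C_J$ belongs to $H_t$ again. From then on, round $t$ can change only the coordinate $(v,s_t)$ of such a node, and that coordinate was zero. So $Q_J$ never decreases. The sets $C_J$ are disjoint, and $h_i=|J|/(8d^2N)$. Consequently, at most $8d^2NW$ rounds lie in a period that ever closes.

Now let $t$ be any other round, and let $v=(p_1,\dots,p_d)$ be a leaf with $x_t(v)>0$. Take the largest $i\le d$ such that $v_i$ was born in the current $i$-period $J$. Such an $i$ exists, because there is only one 1-period. Let $J'\subseteq J$ be the current $(i+1)$-period. Then $v_{i+1}$ was born no later than the first round of $J'$. This follows from maximality if $i<d$, and from $J'=\{t\}$ if $i=d$. Hence $p_i$ gives no weight to any $s_\tau$ with $\tau\in J'$. Also $v_i\in H_t$, since $J$ never closes. Charge the mass $x_t(v)$ to the pair $(i,J')$.

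To bound the mass charged to $(i,J')$, consider the sum of the coordinates $I(u,s)$ with $u\in C_J$ and $s\notin\{s_\tau\mid\tau\in J'\}$. Nothing raises this sum during $J'$, and each unit of mass charged lowers it by $1/d$. Its absolute value is less than $h_i$ both just before $J'$ and at the end of $J'$, because $J$ never closes. So the mass charged is at most

$$2dh_i=\frac{|J'|}{4d}.$$

Summing over $J'$ and $i$ gives at most $T/4$. Therefore $L\le T/4+8d^2NW$. Together with Equation 5, this yields $W\ge T/(34d^2N)$, and the theorem follows. ∎

Greenwald and Jafari's existence theorem concerns all bounded reward functions at once. We now determine, for countable $A$, exactly which sets Φ share this property.

**Definition 4.** *A set Φ is* tight *iff, for every $\epsilon>0$, there is a finite set $S\subseteq A$ such that every mixture $\lambda$ has some $q\in\Delta(S)$ with $\|\lambda(q)-q\|\le\epsilon$.*

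In other words, the approximate fixed points may vary with the mixture, but they must not escape to infinity. If $A$ is finite, then every Φ is tight.

**Lemma 2.** *Let $A=\mathbb N$, and suppose that Φ is not tight. Then there exist $\epsilon>0$, a reward function $r:\mathbb N\times\mathbb N\to[0,1]$, and mixtures $\lambda_n$, such that $\lim_n\rho_{\lambda_n}(\delta_a,k)$ exists for all $a$ and $k$, and is at least $\epsilon$ whenever $a\le k$.*

*Proof.* For some $\epsilon>0$ and every $n$, there is a mixture $\lambda_n$ with $\|\lambda_n(q)-q\|>\epsilon$ for all $q$ supported on $[n]=\{1,\dots,n\}$. Pass to a subsequence along which the matrices $\lambda_n$ converge entrywise, to a matrix $M$. If $q$ is supported on $[k]$, then

$$\|\lambda_n(q)-q\|=\max_{c\in[0,1]^k}\ \sum_{b\le k}c(b)\big(q(b)-\lambda_n(q)(b)\big).$$

This expression involves only finitely many entries of $\lambda_n$, so it is at least $\epsilon$ when $\lambda_n$ is replaced by $M$. By the minimax theorem, there is $c_k\in[0,1]^k$ such that

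$$c_k(a)-\sum_{b\le k}M(a,b)c_k(b)\ge\epsilon\quad\text{for all }a\le k.$$

Extend $c_k$ by zero, and put $r(a,k)=1-c_k(a)$. Then, for every $a$, $\rho_{\lambda_n}(\delta_a,k)$ converges to the left-hand side above. ∎

**Theorem 4.** *For countable $A$ and any set Φ, the following are equivalent.*

1. *Φ is tight.*
2. *For every $A'$ and $r$, there is an algorithm whose sampled regret is at most $o(t)$ almost surely, on every sequence of opponents' actions. Here the algorithm may also consult its own past actions.*
3. *For every $A'$ and $r$, there is a Φ-no-regret algorithm.*

*Proof.* Assume (1). For $j\ge3$, let $S_j$ be the finite set given by Definition 4 for $\epsilon=1/j$. Let $r_j$ agree with $r$ on $S_j$, and equal 1 elsewhere. For play within $S_j$, regret under $r$ is at most regret under $r_j$.

Take a finite $1/j$-net of $\Delta(S_j)$. Every mixture has a point $q$ in the net with $\|\lambda(q)-q\|\le3/j$. By Equation 3, guessing all the points of the net is a successful search at accuracy $3/j$. Theorem 1, with $X=\Delta(S_j)$ and $N=j$, gives an algorithm whose regret under $r_j$ is at most $4t/j+B_j$ for all $t$.

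For every $\phi$, the sampled regret under $r_j$ exceeds the regret at the mixed actions by at most

$$\sum_{a\in S_j}\ \sum_{b\in S_j\cup\{*\}}\left|\sum_{\tau\le t}\big(\mathbf 1_{a_\tau=a}-q_\tau(a)\big)\big(r_j(b,a'_\tau)-r_j(a,a'_\tau)\big)\right|,$$

where $*$ stands for all the actions outside $S_j$. The inner sums are finitely many martingales with bounded increments. By Azuma's inequality and a union bound over $t$, there is a constant $B'_j$ such that, with probability at least $1-2^{-j}$, this expression is at most $t/j+B'_j$ for all $t$. Run the algorithms in turn, as in Equation 4, with $\eta_j=5/j$ and constants $B_j+B'_j$. By the Borel–Cantelli lemma, almost surely only finitely many phases violate their bounds. This proves (2).

Assume (2). Let $\bar q_t$ be the unconditional distribution of $a_t$, which is a function of $a'_1,\dots,a'_{t-1}$. By Jensen's inequality, the regret of playing $\bar q_t$ is at most the expected sampled regret. By bounded convergence, this is at most $o(t)$. This proves (3).

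Finally, suppose that (1) fails, and take the game of Lemma 2. Let the opponent play an integer $k_t$ at least as large as every action in the support of $q_t$. Then

$$R_T\ge\lim_n\sum_{t\le T}\rho_{\lambda_n}(q_t,k_t)\ge\epsilon T$$

for all $T$, so (3) fails. ∎

We give three examples.

First, suppose that for each action $a$, the family of distributions $\{\phi(\delta_a)\mid\phi\in\Phi\}$ is tight in the usual sense. Fix $a_0\in A$. The average $q=\frac1n\sum_{i<n}\lambda^i(\delta_{a_0})$ satisfies $\|\lambda(q)-q\|\le1/n$. For fixed $n$, induction on $i$ shows that these averages form a tight family as $\lambda$ varies. Truncating them shows that Φ is tight. This covers the local transformations of [4]. It also covers every finite Φ, without the compactness of $\Delta(A)$ used in [9].

Second, that hypothesis is not necessary. On $\mathbb N$, it fails for the set of all maps that move a single action. But this set is tight, since the uniform distribution on $[n]$ is moved by at most $1/n$.

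Third, mixtures are essential. For $i\in\{1,2\}$ and $n\ge3$, let $\phi_{i,n}$ fix $i$ and send every other action to $n$. The two guesses $\delta_1$ and $\delta_2$ include a fixed point of each of these maps. But $\frac12(\phi_{1,n}+\phi_{2,n})$ sends at least half of any distribution to $n$, so the set is not tight. In particular, convexity cannot be dropped from Theorem 1.

## 4 Φ-Equilibrium

In this section, we derive the existence of approximate equilibria from the fixed-point dimension, and then prove a converse.

Consider a game with finitely many players, in which player $i$ has actions $A_i$, rewards $r_i$ in $[0,1]$, and transformations $\Phi_i$. For a countably supported distribution $z$ over joint actions, let $\phi_i(z)$ be the result of applying $\phi_i$ to the $i$th coordinate, as in [9].

**Definition 5.** *The distribution $z$ is an* $\epsilon$-Φ-equilibrium *iff $r_i(\phi_i(z))\le r_i(z)+\epsilon$ for all players $i$ and all $\phi_i\in\Phi_i$.*

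**Proposition 1.** *Let $\epsilon\in(0,1]$ and $d\ge1$. If $\dim_\epsilon(r_i,\Phi_i)\le d$ for all players but at most one, then some average of $\lceil(7/\epsilon)^d\rceil$ independent distributions is a $2\epsilon$-Φ-equilibrium.*

*Proof.* Put $T=\lceil(7/\epsilon)^d\rceil$. Each player who satisfies the bound runs the algorithm of Theorem 1, taking $y_t$ to be the product of the other players' mixed actions. The remaining player, if there is one, chooses an $\epsilon$-best reply in each round. Every player then has regret at most $2\epsilon T$. Let $z$ be the average of the $T$ product distributions played. By linearity, as in [9, Theorem 4], $r_i(\phi_i(z))-r_i(z)$ is player $i$'s average regret for $\phi_i$. ∎

Learning is thus one way to prove that equilibria exist. The last theorem shows that, if they are to exist in all games, no other method can handle a larger class of sets Φ.

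**Theorem 5.** *Let $A$ be countable, and let Φ be a set of transformations of $A$. Consider the two-player games with rewards in $[0,1]$ in which the first player has actions $A$ and transformations Φ, and the second player's actions and transformations are arbitrary. All these games have $\eta$-Φ-equilibria for all $\eta>0$ iff a Φ-no-regret algorithm exists for every reward function.*

*Proof.* If such algorithms exist, then Theorem 2 and Proposition 1 provide the equilibria.

Otherwise, by Theorem 4, Φ is not tight, and we may take $A=\mathbb N$. Give the first player the rewards of Lemma 2. Give the second player the actions $k\in\mathbb N$, the reward $\mathbf 1_{a\le k}$, and the constant transformations.

Let $z$ be an $\eta$-Φ-equilibrium. By switching to a large constant, the second player earns arbitrarily close to 1. Hence $z(a\le k)\ge1-\eta$. By bounded convergence,

$$\eta\ge\lim_n\big(r_1(\lambda_n(z))-r_1(z)\big)\ge\epsilon(1-\eta)-\eta\ge\epsilon-2\eta.$$

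So there is no such equilibrium for $\eta<\epsilon/3$. ∎

## 5 Conclusion

We showed that Φ-no-regret learning is possible exactly when approximate fixed points of mixtures of Φ can be found from boundedly many counterexamples. We determined the worst-case exponent of the regret as a function of that bound. For countable action sets, we showed that learning in all games, the existence of approximate equilibria in all games, and tightness are equivalent.

Two limitations remain. The algorithm of Theorem 1 optimizes over subsets of $\mathrm{CH}(\Phi)$, and we make no claim that it is efficient. Also, for a single fixed game, our characterization concerns regret at the mixed actions. The averaging argument in Theorem 4 shows that finite dimension is necessary for vanishing sampled regret as well, but we leave open an exact condition for that case.
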